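\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\TRIM}{\mathtt{TRIM}}

\title{Costly Circuits, Priced Packets:\\
A Short Proof of the Eclipse Guarantee for Small Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circuit switch carries traffic quickly, but falls silent for a time
$\delta$ whenever it is reconfigured. Eclipse, due to Bojja
Venkatakrishnan, Alizadeh and Viswanath, is a greedy algorithm that
schedules such a switch over a window of length $W$. If no demand exceeds
$\epsilon W-\delta$, it delivers at least a fraction $1-e^{-(1-\epsilon)}$
of the optimum. We prove this with one entrywise inequality and one
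integral, by adapting the pricing argument for set cover. Neither
submodularity nor a recurrence is needed. The original hypothesis is
printed as $\epsilon W+\delta$, and we show by example that the sign must
be changed. The same argument gives the factor $1-e^{-(1-\delta/W)}$, for
$\delta\le W$ and arbitrary demands, when the last configuration is
shortened to fit rather than dropped.
\end{abstract}

\section{Introduction}

Many proposed data center fabrics pair an ordinary packet switch with a
much faster circuit switch. The circuit switch connects senders to
receivers along a matching, and each change of matching costs a delay
$\delta$. A scheduler with a window of $W$ time units thus has two ways to
waste it. If it changes matchings often, it pays many delays. If it holds
them for long, circuits run out of traffic.

Bojja Venkatakrishnan, Alizadeh and Viswanath~\cite{BAV} proposed a simple
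rule, called Eclipse: always pick the matching and duration that deliver
the most traffic per unit of time, delay included. Their main
theorem~\cite[Theorem~2]{BAV} says that Eclipse achieves nearly a $1-1/e$
fraction of the optimum when the delay and the individual demands are
small compared to $W$. Their proof turns throughput into a set function,
shows that this function is monotone and submodular, derives a recurrence
from its marginal values, and estimates the resulting product.

\subsection{Our Contributions}

Our main contribution is a shorter proof of this guarantee
(Theorem~\ref{thm:main}). We ask how much \emph{time} Eclipse pays for
each unit of traffic. Once it has delivered $x<\OPT$ units, the price is
at most $W/(\OPT-x)$, as a two-case check on each matrix entry shows.
Adding up the prices gives the theorem. The proof occupies three displayed
formulas and relies on no earlier result.

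We assume that the demands are at most $\epsilon W-\delta$. The statement
in~\cite{BAV} has $\epsilon W+\delta$, and in that form it is false
(Example~\ref{ex:one}). This appears to be a slip of sign. The discussion
and the proof in~\cite{BAV} both require that a configuration, delay
included, last at most $\epsilon W$. Our proof uses exactly that
requirement and reaches exactly the same factor.

Prices also handle the variant that shortens its last configuration to
fit. For $\delta\le W$ and arbitrary demands we obtain the factor
$1-e^{-(1-\delta/W)}\ge(1-\delta/W)(1-1/e)$ (Theorem~\ref{thm:trim}). This
improves the factor $(1-2\delta/W)(1-1/e)$ proved for the same algorithm
by Schwartz, Singh and Yazdanbod~\cite[Theorem~4]{SSY}.

Section~\ref{sec:model} sets up the problem and reviews earlier proofs.
Section~\ref{sec:direct} explains the idea and states the algorithm and
the results, and Section~\ref{sec:final} concludes. Complete proofs are in
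the Appendix.

\section{System Model}\label{sec:model}

We work in the direct routing model of~\cite{BAV}. Minima, maxima and
inequalities of matrices are entrywise, and $\|A\|_1$ is the sum of the
entries of a nonnegative matrix $A$.

\subsection{Switch Model}

The switch has $n$ inputs and $n$ outputs. A \emph{configuration}
$(\alpha,P)$ holds the $n\times n$ permutation matrix $P$ for a
\emph{duration} $\alpha\ge0$, during which each connected pair can carry
$\alpha$ units of traffic. Setting it up takes time $\delta>0$, so its
\emph{length} is $\alpha+\delta$.

\subsection{Traffic Demand}

The demand is a nonnegative real $n\times n$ matrix $T$. In~\cite{BAV} the
data are also taken to be integers, the row and column sums of $T$ are at
most $W$, and the nonzero entries lie in $[2\delta,\epsilon W]$. Our
results use no assumptions on $T$ beyond those in their statements.

\subsection{The Scheduling Problem}

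A \emph{schedule} is a list $(\alpha_1,P_1),\dots,(\alpha_k,P_k)$ of
configurations, with repetitions allowed, whose total length is at most
the window $W>0$. Its \emph{throughput} is
\[
  \Bigl\|\min\Bigl(\sum_{r=1}^k\alpha_rP_r,\;T\Bigr)\Bigr\|_1 .
\]
We write $\OPT$ for the largest throughput of a schedule. It is attained,
since $k\le W/\delta$ and the durations range over a compact set.

\subsection{Related Work}

The analysis in~\cite{BAV} follows the standard treatment of greedy
maximization under a budget, developed by Wolsey~\cite{Wolsey}, Khuller,
Moss and Naor~\cite{KMN} and Sviridenko~\cite{Sviridenko}. Recent accounts
pass from submodularity to a recurrence~\cite[Lemmas~4 and~5]{FNS} or to a
differential inequality~\cite[Section~2]{KSS}. For circuit switches,
Schwartz, Singh and Yazdanbod~\cite{SSY} combine the standard analysis
with a lemma that squeezes an optimal schedule into a window of length
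$W-\delta$. They also use randomized rounding of a linear program to come
arbitrarily close to $1-1/e$ when $\delta$ is large. The
inequality~\eqref{eq:rate} that we use for a single round is common to
this line of work.

Charging the cost of a greedy step to the elements it covers is the
classical analysis of set cover~\cite{Johnson,Lovasz,Chvatal}, and we
borrow it in the form given in~\cite[Chapter~2]{Vazirani}. The argument
closest to ours is in Young's notes on maximum coverage~\cite{Young}. He
maintains a logarithmic invariant that is the set-system counterpart of
our inequality~\eqref{eq:area}. To apply it here one would first have to
re-encode the instance, because throughput is not a coverage function of
the configurations.\footnote{Take a single demand of $2$, and three
configurations of duration $1$ that serve it. Each has value $1$ and each
pair has value $2$, so sets representing them would be pairwise disjoint
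up to weight zero. Yet all three together have value $2$.}

Thus neither the prices nor the logarithm are new. Our simplification is
to apply them directly to the demand matrix, through the entrywise
inequality~\eqref{eq:entry}. That inequality replaces the set function,
the submodularity theorem~\cite[Theorem~1]{BAV} and the calculation with
marginal values. A single sum of prices then replaces the recurrence, its
solution and the product estimate.

\section{Direct Routing}\label{sec:direct}

\subsection{Intuition}

Think of the traffic as individual packets, and let the packets sent in a
round share its length equally. Consider the $j$th packet that Eclipse
sends, where $j\le\OPT$. When its round begins, at least $\OPT-j+1$ of the
packets in an optimal schedule are still waiting. That schedule could send
them all in time $W$, so one of its configurations offers a price of at
most $W/(\OPT-j+1)$ per packet. Eclipse takes the best offer. If it sends
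$\ALG<\OPT$ packets in all, the time it uses is therefore at most
\[
  \frac{W}{\OPT}+\frac{W}{\OPT-1}+\dots+\frac{W}{\OPT-\ALG+1}
  \;\le\; W\ln\frac{\OPT}{\OPT-\ALG}.
\]
On the other hand, if no round is longer than $\epsilon W$, then Eclipse
uses more than $(1-\epsilon)W$ time before a round fails to fit. Comparing
the two estimates gives the guarantee. The proof in
Appendix~\ref{app:main} is this argument, written for real-valued demands
and durations.

\subsection{Algorithm}\label{sec:alg}

Eclipse~\cite[Algorithm~2]{BAV} starts with the empty schedule and the
residual demand $R=T$. As long as $R\ne0$, it performs the following
round.
\begin{enumerate}
\item Choose a configuration $(\alpha,P)$ that maximizes the \emph{rate}
  $\|\min(\alpha P,R)\|_1/(\alpha+\delta)$, breaking ties arbitrarily.
\item If adding $(\alpha,P)$ would make the total length exceed $W$,
  \emph{reject} it and stop.
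\item Otherwise append it to the schedule and replace $R$ by
  $R-\min(\alpha P,R)$.
\end{enumerate}
The best rate is positive because $R\neq0$. Extending $\alpha$ beyond the
largest entry of $T$ adds time and no traffic. Hence the maximum in Step~1
exists, and \emph{the chosen duration never exceeds the largest entry of
$T$}.

Let $\rho_r$ be the rate chosen in round $r$. After $r$ accepted rounds
the residual demand is $R=\max(T-\sum_{s\le r}\alpha_sP_s,\,0)$, so the
throughput so far is $x_r=\|T-R\|_1$. Thus $x_0=0$, and if $k$ rounds are
accepted in all, the throughput of Eclipse is $\ALG=x_k$.

The \emph{trimmed} variant~\cite[Algorithm~1]{SSY} differs only in Step~2.
Suppose that the accepted rounds have total length $t$ and that
$(\alpha,P)$ is rejected. If $W-t-\delta>0$, the variant appends
$(W-t-\delta,P)$ before stopping. We write $\TRIM$ for its throughput.

\subsection{Approximation Guarantee}

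The following is the main theorem of~\cite{BAV}, with the sign in its
hypothesis corrected.

\begin{thm}\label{thm:main}
Let $0<\epsilon<1$. If every entry of $T$ is at most $\epsilon W-\delta$,
then
\[
  \ALG\ge\bigl(1-e^{-(1-\epsilon)}\bigr)\,\OPT .
\]
\end{thm}

The correction is necessary. The bound on the entries cannot be relaxed to
$\epsilon W+\delta$, or even to $\epsilon W$.

\begin{example}\label{ex:one}
Let $n=2$, $W=10$, $\delta=2$ and $\epsilon=0.9$, and let
$T(1,2)=9=\epsilon W$ be the only nonzero demand. All the modelling
assumptions of~\cite{BAV} hold. The rate $\min(\alpha,9)/(\alpha+2)$ has
its unique maximum at $\alpha=9$. That configuration has length $11$ and
is rejected. Hence $\ALG=0$, whereas $\OPT=8$.
\end{example}

Trimming removes the need for any bound on the entries.

\begin{thm}\label{thm:trim}
If $\delta\le W$, then for every demand matrix $T$,
\[
  \TRIM\;\ge\;\bigl(1-e^{-(1-\delta/W)}\bigr)\,\OPT
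  \;\ge\;\Bigl(1-\frac{\delta}{W}\Bigr)\Bigl(1-\frac1e\Bigr)\OPT .
\]
\end{thm}

In particular, within the model of~\cite{BAV}, the trimmed variant
satisfies the guarantee exactly as it was printed.

\begin{cor}\label{cor:printed}
Let $0<\epsilon<1$. If the nonzero entries of $T$ lie in
$[2\delta,\epsilon W+\delta]$, then
$\TRIM\ge(1-e^{-(1-\epsilon)})\,\OPT$.
\end{cor}

\section{Final Remarks}\label{sec:final}

The guarantee for Eclipse comes from two separate facts. The greedy rule
bounds the price of traffic, whatever the demands are. The bound on the
demands serves only to limit the unused time at the end of the window, and
trimming is another way to control that loss.

Like the original theorem, our results concern exact maximization in
Step~1. They do not cover the binary search heuristic of~\cite{BAV}, which
may stop at a local maximum, or the indirect routing problem studied
there. We do not claim that the factors are the best possible for this
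algorithm.

\appendix

\section{Direct Routing -- Proofs}

We use the notation $\rho_r$, $x_r$ and $k$ of Section~\ref{sec:alg}, and
write $t$ for the total length of the $k$ accepted rounds.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We may assume that $\ALG<\OPT$. Let $(\beta_\ell,Q_\ell)_\ell$ be an
optimal schedule. Let $R$ be the residual demand at the start of a round
$r$, accepted or not, so that $0\le R\le T$. Then
\begin{equation}\label{eq:entry}
  \min\Bigl(\sum_\ell\beta_\ell Q_\ell,\;T\Bigr)
  \;\le\;(T-R)+\sum_\ell\min(\beta_\ell Q_\ell,\,R).
\end{equation}
Indeed, at an entry where some $\beta_\ell Q_\ell$ is at least $R$, the
right side is at least $T$. At any other entry it is at least
$\sum_\ell\beta_\ell Q_\ell$. Now add up the entries. No configuration has
a rate above $\rho_r$ in this round, so
\begin{equation}\label{eq:rate}
  \OPT\;\le\;x_{r-1}+\sum_\ell\rho_r(\beta_\ell+\delta)
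  \;\le\;x_{r-1}+\rho_rW .
\end{equation}
An accepted round $r$ has length $(x_r-x_{r-1})/\rho_r$.
By~\eqref{eq:rate}, and because $1/(\OPT-x)$ increases on $[0,\ALG]$,
\begin{equation}\label{eq:area}
  t\;\le\;\sum_{r=1}^k\frac{W\,(x_r-x_{r-1})}{\OPT-x_{r-1}}
  \;\le\;\int_0^{\ALG}\frac{W\,dx}{\OPT-x}
  \;=\;-W\ln\Bigl(1-\frac{\ALG}{\OPT}\Bigr).
\end{equation}
That is, $\ALG\ge(1-e^{-t/W})\,\OPT$.

Since $\ALG<\OPT\le\|T\|_1$, some demand remains, so Eclipse stopped by
rejecting a configuration. Its duration was at most the largest entry of
$T$, so its length was at most $\epsilon W$. It did not fit, and therefore
$t>(1-\epsilon)W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trim}}

\begin{proof}
We may assume that $\TRIM<\OPT$. Then $\ALG<\OPT$, and round $k+1$
rejected some configuration $(\alpha,P)$. Let $R$ be the residual demand
in that round. Inequalities~\eqref{eq:rate} and~\eqref{eq:area} hold,
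since their proofs did not use the bound on the entries of $T$.

Put $a=W-t-\delta$. Rejection means that $a<\alpha$. If $a>0$, then
$\min(aP,R)\ge(a/\alpha)\min(\alpha P,R)$, and so
\[
  \TRIM-\ALG\;\ge\;\frac{a}{\alpha}\,\rho_{k+1}(\alpha+\delta)
  \;\ge\;a\,\rho_{k+1}.
\]
If $a\le0$, then $\TRIM-\ALG\ge a\rho_{k+1}$ holds trivially. In either
case, \eqref{eq:rate} for round $k+1$ gives
\[
  a\;\le\;\frac{W\,(\TRIM-\ALG)}{\OPT-\ALG}
  \;\le\;\int_{\ALG}^{\TRIM}\frac{W\,dx}{\OPT-x}.
\]
Adding this to~\eqref{eq:area} yields
$W-\delta=t+a\le-W\ln(1-\TRIM/\OPT)$, which is the first inequality of the
theorem. The second holds because $1-e^{-u}\ge u(1-1/e)$ for
$0\le u\le1$, by concavity.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:printed}}

\begin{proof}
If $T=0$ there is nothing to prove. Otherwise
$2\delta\le\epsilon W+\delta$, so $\delta/W\le\epsilon<1$, and the claim
follows from Theorem~\ref{thm:trim}.
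\end{proof}

\end{document}
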